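# Exact efficiency limits for robust distributed M-estimation under differential privacy with unbounded gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For distributed M-estimation with Byzantine machines and unbounded gradients, this paper determines the best accuracy of $(\varepsilon,\delta)$-differentially private protocols, including the leading constant. We work in fixed dimension, in the regime where sampling error, privacy noise and Byzantine bias can have the same order. When the Byzantine bias is negligible, the minimax squared error is the classical efficiency bound plus a geometric term, given by the least total length of segments whose sum covers the tail of the influence function. When it is not negligible, we find the shortest confidence limits for any linear functional. The lower bounds allow arbitrarily many rounds. They are attained in two rounds by a purely private protocol whose messages are not asymptotically normal. We also show that one non-private sample at the central processor, a vanishing fraction of the data, lowers the leading constant.

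## 1 Introduction

When sensitive data are spread over many machines, each machine must randomize what it reports, and some reports may be false. A user of such a system wants to know how much of the resulting loss of efficiency is unavoidable.

Wang, Zhu and Zhu (2024) proposed a private quasi-Newton estimator for this setting. It allows unbounded gradients by inflating the noise by a logarithmic factor. It uses Gaussian noise to keep the local statistics asymptotically normal, and a composite quantile aggregator with relative efficiency up to $0.955$. That figure measures only the aggregation of given messages. Here we optimize over the messages too.

### 1.1 Problem formulation

Let $f(x,\theta)$ be a convex loss. Let $\theta_P$ minimize $F_P(\theta)=\mathbb E_Pf(X,\theta)$ over $\Theta\subset\mathbb R^p$, where $p$ is fixed. Each of $m$ node machines holds $n$ i.i.d. records from $P$, and $N=mn$. At most $\alpha m$ nodes are Byzantine.

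Following Wang, Zhu and Zhu, we consider two kinds of central processor. A *reliable* one holds $n$ further records from $P$ and may use them without a privacy constraint. An *unreliable* one has no usable records and only computes.

The derivatives of $f$ are controlled by an envelope $G$ with $\mathbb E_P\exp(G^\beta)\le M$. The values $\beta=1$ and $\beta=2$ give sub-exponential and sub-Gaussian tails. We use the local model
$$\mathcal P_N=\{P:\ \mathbb E_P\exp(G^\beta)\le M,\ \operatorname{TV}(P,P_0)\le m^{-1/2}\}.$$
Put $\theta_0=\theta_{P_0}$ and $H=\nabla^2F_{P_0}(\theta_0)$. The influence function is $\varphi(x)=-H^{-1}\nabla f(x,\theta_0)$, and $\Sigma$ is its covariance under $P_0$.

The *tail body* $\mathcal K$ is the compact convex set with support function
$$h(v)=\lim_{s\to\infty}s^{-1}\sup_{G(x)\le s}\langle v,\varphi(x)\rangle. \tag{1.1}$$
Let $\Pi$ be the infimum of the total length of finitely many line segments whose Minkowski sum contains $\mathcal K$. Finally, set
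$$q=\begin{cases}1/m,&\text{reliable processor},\\ N^{-1/2},&\text{unreliable processor},\end{cases}\qquad t=\{\log(1/q)\}^{1/\beta},$$
$$\rho=\lim\frac{t}{\varepsilon\sqrt n},\qquad r=\lim\alpha\sqrt m. \tag{1.2}$$
Thus $\rho$ and $r$ measure privacy noise and Byzantine bias on the scale of the sampling error.

The closest earlier results concern rates. Auddy, Peng and Paul (2026) bound the risk of federated M-estimation under Gaussian differential privacy up to logarithmic factors. Ng, Berrett and Yu (2026) do so for a univariate mean under pure privacy, with batches contaminated before privatization. Allouah et al. (2023) give rates for private learning with Byzantine workers. Sharp efficiency results are available in the local model $n=1$ (Asi, Feldman and Talwar, 2022; Steinberger, 2024). For unbiased mechanisms with a trusted curator, Nikolov and Tang (2024) describe the optimal noise through enclosing ellipsoids. Without privacy, exact robust confidence limits are due to Huber (1968).

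### 1.2 Contributions

(1) When $r=0$, the asymptotic minimax squared error over all interactive private protocols is
$$\{\operatorname{Tr}(\Sigma)+\rho^2\Pi^2\}/N .$$

(2) For every finite $r$, we find the shortest confidence limits for a linear functional. They solve a version of Huber's problem with two scores, a normal variable for sampling and an independent random sign for privacy.

(3) Both limits are attained by releasing the bulk and the tail of the local gradients separately. Adding Gaussian or Laplace noise to the whole local statistic does not attain them (Remark 4.2).

(4) A reliable central processor replaces $\frac12\log N$ by $\log m$ in the cost of unbounded gradients, and it can do no better.

### 1.3 Organization

Section 2 defines protocols and risks, and Section 3 introduces the aggregator. Section 4 gives the estimator and the lower bounds. Examples, discussions and assumptions follow in Sections 5 to 7. All proofs are in the Supplementary Materials below.

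## 2 Preliminaries

### 2.1 Notations

For vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm. For random variables, $\|\cdot\|_k$ is the $L^k$ norm. We write $x_+=\max(x,0)$, and $\tilde O$ hides a fixed power of $\log N$.

The variable $Z$ is standard normal with distribution function $\Phi$. The variable $L$ is independent of $Z$ and standard Laplace, with density $e^{-|x|}/2$. We put $W=\operatorname{sign}(L)$.

### 2.2 The privacy framework

In each round the processor sends a query to every node, and the node answers using its records, its coins and its own history. The number of rounds and the alphabets are finite but otherwise arbitrary.

A protocol is $(\varepsilon,\delta)$-*private* if, for every honest node and every querying strategy, the law $Q$ of that node's transcript satisfies
$$Q(E\mid \mathbf x)\le e^\varepsilon Q(E\mid \mathbf x')+\delta \tag{2.1}$$
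for all events $E$ and all data sets $\mathbf x,\mathbf x'$ differing in one record.

The Byzantine set $\mathcal B$ is chosen independently of the data. Its members know $P$, see all messages, and may send anything. They do not see the other machines' records or coins.

We study two risks. The first is
$$R_N(\Lambda)=\inf\sup\ \mathbb E\min\{\Lambda,\ N\|\hat\theta-\theta_P\|^2\},$$
where the infimum is over private protocols and the supremum is over $P\in\mathcal P_N$ and attacks.

For the second, fix $v\ne0$ and $\gamma\in(0,1/2)$. Let $\lambda_N$ be the infimum of those $\lambda$ for which some private protocol has an output $\hat\theta_v$ with
$$\mathbb P\{\pm\sqrt N(\hat\theta_v-\langle v,\theta_P\rangle)>\lambda\}\le\gamma$$
for each sign, every $P\in\mathcal P_N$ and every attack.

## 3 Robust aggregation of non-normal messages

We use a classical one-step estimator, which needs only approximate symmetry of the messages. Suppose the honest nodes send i.i.d. vectors $Y_j=\mu+\xi_j$, where $\mu$ and the law of $\xi_j$ may depend on $N$. Define $\tilde\mu$ coordinatewise by $\sum_{j=1}^m\arctan(Y_{jl}-\tilde\mu_l)=0$.

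Let $\mathcal C$ be the set of bounded odd functions with bounded derivatives up to order three. Given $\chi\in\mathcal C$ and a vector $c_N$, estimate $\langle c_N,\mu\rangle$ by
$$\langle c_N,\tilde\mu\rangle+\frac1m\sum_{j=1}^m\chi(Y_j-\tilde\mu). \tag{3.1}$$

**Theorem 3.1.** Suppose that $\xi_j$ converges in law to $\xi$, that $\mathbb E\chi_0(\xi_j)=o(m^{-1/2})$ for every $\chi_0\in\mathcal C$, and that $\alpha=O(m^{-1/2})$. If $c_N\to\mathbb E\nabla\chi(\xi)$, the error of (3.1) equals
$$\frac1m\sum_{j\notin\mathcal B}\chi(\xi_j)+\Delta+o_p(m^{-1/2}),\qquad|\Delta|\le\alpha\sup|\chi|.$$

## 4 An efficient private robust estimator

### 4.1 The two-round algorithm

#### 4.1.1 The initial estimator

Each node reserves $n_0=\lceil n/\log n\rceil$ records. Let $\hat F_j$ be their average loss, where records with $G>(\log N)^{2/\beta}$ contribute zero.

The node selects a point of a $1/n$-net of $\Theta$ by the exponential mechanism with utility $-\|\nabla\hat F_j\|$ (McSherry and Talwar, 2007; Reimherr and Awan, 2019). It releases this point, together with $\nabla^2\hat F_j$ at this point plus Laplace noise. Each release has budget $\varepsilon/2$. The processor broadcasts the coordinatewise medians $\tilde\theta$ and $\tilde H$.

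Put $\tilde\varphi(x)=-\tilde H^{-1}\nabla f(x,\tilde\theta)$.

**Lemma 4.1.** Under Assumptions 7.1–7.4, with probability tending to one uniformly over $\mathcal P_N$ and attacks,
$$\|\tilde\theta-\theta_P\|+\|\tilde H-\nabla^2F_P(\theta_P)\|=\tilde O(n^{-1/2}),\qquad\theta_P=\tilde\theta+\mathbb E_P\tilde\varphi+o(N^{-1/2}).$$

#### 4.1.2 Bulk and tail messages

Let $t_1^\beta=t^\beta+(\log\log N)^2$, so that $t_1\sim t$. Write $\tilde\varphi=\varphi_{\rm bulk}+\varphi_{\rm tail}+\varphi_{\rm ext}$ by restricting $\tilde\varphi$ to the respective sets
$$\{G\le t_1,\ |\tilde\varphi|_1\le\sqrt t\},\qquad\{G\le t_1,\ |\tilde\varphi|_1>\sqrt t\},\qquad\{G>t_1\}.$$

Fix $\Pi'>\Pi$. Choose nonzero vectors $a_1,\dots,a_J$ with $\sum_l\|a_l\|=\Pi'$ such that $\mathcal K$ lies in the interior of $\mathcal Z=y_0+\sum_l[0,1]a_l$ for some $y_0$. For $y\in\mathcal Z$, let $w(y)\in[0,1]^J$ be the least-norm solution of $y=y_0+\sum_lw_la_l$. Since $0\in\mathcal K$, we can define
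$$g_l(x)=w_l(\varphi_{\rm tail}(x)/t)-w_l(0),$$
with $g_l(x)=0$ if $\varphi_{\rm tail}(x)/t\notin\mathcal Z$. Each $g_l$ takes values in an interval of length one.

Divide the nodes into $J$ groups in proportions $\|a_l\|/\Pi'$. Put $n_1=n-n_0$, $\varepsilon_1=\varepsilon t^{-1/4}$ and $\varepsilon_2=\varepsilon-\varepsilon_1$. Using its remaining $n_1$ records, node $j$ in group $l$ sends
$$U_j=\frac1{\sqrt{n_1}}\Big\{\sum_i\varphi_{\rm bulk}(X_i)+\frac{2\sqrt t}{\varepsilon_1}\mathbf L_j\Big\},\qquad V_j=\varepsilon_2\sum_ig_l(X_i)+L_j. \tag{4.1}$$
Here $L_j$ and the $p$ entries of $\mathbf L_j$ are independent standard Laplace variables. To keep the alphabets finite, all transmitted numbers are clipped to $[-N^2,N^2]$ and rounded to multiples of $N^{-2}$.

Asymptotically, $U_j$ carries all of the sampling error and no privacy noise, while $V_j$ carries all of the privacy noise and no sampling error. The processor can therefore aggregate each in the way that is efficient for it.

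#### 4.1.3 The final estimator

Let $\mu_U=\mathbb EU_j$, and let $\mu_l=\mathbb EV_j$ in group $l$. The processor estimates each coordinate of $\mu_U$ by (3.1) with $\chi$ close to the identity. It estimates $\mu_l$ within group $l$ with $\chi$ close to the sign function. It outputs
$$\hat\theta=\tilde\theta+\frac{\hat\mu_U}{\sqrt{n_1}}+\frac{t}{\varepsilon_2n_1}\sum_la_l\hat\mu_l+\hat e. \tag{4.2}$$
A reliable processor takes $\hat e$ to be the average of $\varphi_{\rm ext}$ over its own records. An unreliable one takes $\hat e=0$.

For $\langle v,\theta_P\rangle$, apply the same construction to $\langle v,\tilde\varphi\rangle$, with one segment slightly longer than $[-h(-v),h(v)]$. The required combination of $\mu_U$ and $\mu_1$ is then estimated jointly, by applying (3.1) to the pairs $(U_j,V_j)$.

To state the result, put
$$\sigma^2=v^\top\Sigma v,\qquad\kappa=\rho\{h(v)+h(-v)\},\qquad z=\Phi^{-1}(1-\gamma),$$
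$$\lambda^*=\min\{z\|\psi\|_2+r\|\psi\|_\infty:\ \psi=\psi(Z,W),\ \mathbb E\psi Z=\sigma,\ \mathbb E\psi W=\kappa\}. \tag{4.3}$$
For $r=0$ the second term is omitted, and $\lambda^*=z(\sigma^2+\kappa^2)^{1/2}$.

The norm in (4.3) is dual to the norm whose unit ball is $\{S_1+S_2:\|S_1\|_2\le z,\ \|S_2\|_1\le r\}$. By the Hahn–Banach theorem, the minimum is attained and
$$\lambda^*=\max\{a\sigma+b\kappa:\ aZ+bW=S_1+S_2,\ \|S_1\|_2\le z,\ \|S_2\|_1\le r\}. \tag{4.4}$$
In particular, $\lambda^*$ is continuous in $\kappa$. For $r>0$, the equality conditions in this duality show that the optimal $\psi$ is a multiple of $aZ+bW$ clipped to a symmetric interval.

**Theorem 4.1.** The algorithm is $(\varepsilon,0)$-private. Under Assumptions 7.1–7.4, suitable choices of its tuning give:

1. if $r=0$, then $\limsup_NR_N(\Lambda)\le\operatorname{Tr}(\Sigma)+\rho^2\Pi^2$ for every $\Lambda$;
2. for every $r<\infty$, $\limsup_N\lambda_N\le\lambda^*$.

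The tuning depends on $P_0$ only through $\Sigma$ and $\mathcal K$.

### 4.2 Lower bounds for all private protocols

**Theorem 4.2.** Under Assumptions 7.1–7.4, even with no Byzantine nodes,
$$\lim_{\Lambda\to\infty}\liminf_NR_N(\Lambda)\ge\operatorname{Tr}(\Sigma)+\rho^2\Pi^2.$$

**Theorem 4.3.** Under Assumptions 7.1–7.4, $\liminf_N\lambda_N\ge\lambda^*$. Hence $\lambda_N\to\lambda^*$.

So for $r=0$, the best efficiency relative to the pooled non-private M-estimator is $\operatorname{Tr}(\Sigma)/\{\operatorname{Tr}(\Sigma)+\rho^2\Pi^2\}$. Suppose $\mathcal K\ne\{0\}$. Then full efficiency is possible exactly when $\varepsilon\sqrt n/t\to\infty$. By monotonicity in $\varepsilon$, the rate $N^{-1/2}$ is lost when $\varepsilon\sqrt n/t\to0$.

**Remark 4.1.** Wang, Zhu and Zhu require privacy only with high probability. Both lower bounds hold under the following relaxation of that kind. For each $P\in\mathcal P_N$, strategy and record index, draw a sample from $P$ and redraw that record. It suffices that this pair satisfy (2.1) for all $E$ with probability at least $1-N^{-2}$. This is shown in Section S3.

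**Remark 4.2.** Let $\kappa>0$. The usual Gaussian mechanism, applied to the whole trimmed local statistic, adds a variance of order $\kappa^2\log(1/\delta)$ on the scale of the sampling variance. This diverges. The Laplace mechanism gives a message with limit law $\sigma Z+\kappa L$. By Stam's (1959) inequality, in which equality requires normal summands, its Fisher information is strictly below $(\sigma^2+\kappa^2)^{-1}$. The split messages (4.1) achieve the variance $\sigma^2+\kappa^2$ because the two errors are never convolved.

### 4.3 The value of a reliable central processor

**Corollary 4.1.** Under Assumptions 7.1–7.4, let $r=0$, $\rho\Pi>0$ and $\log m/\log n\to\zeta$. With the same $(\varepsilon,\delta)$, passing from an unreliable to a reliable processor multiplies the privacy term of the minimax risk by exactly $\{2\zeta/(1+\zeta)\}^{2/\beta}$.

This follows from Theorems 4.1 and 4.2 by comparing the two values of $t$. For sub-exponential gradients and $m=n^{1/3}$, the factor is $1/4$, although the processor holds only a fraction $1/(m+1)$ of the records. The reason is that events of probability well below $1/m$ contribute so little variance that one machine can estimate their effect to accuracy $o(N^{-1/2})$. For other uses of public records in private estimation, see Bie, Kamath and Singhal (2022) and Lowy et al. (2023).

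## 5 Examples

Let $u$ be uniform on the unit sphere. A sum of segments of total length $\ell$ has mean width $\ell\,\mathbb E|u_1|$, and mean width increases under inclusion. So if $\mathcal K$ is a sum of segments, or a limit of such sums, then $\Pi$ is its mean width divided by $\mathbb E|u_1|$.

**Example 1: Mean estimation.** Take $f=\|x-\theta\|^2/2$ on $\mathbb R^p$ and $G=\max_l|x_l|/\tau$. Then $\mathcal K=[-\tau,\tau]^p$ and $\Pi=2\tau p$. The privacy term equals the squared error from averaging $m$ noise vectors with coordinate standard deviation
$$\frac{2\tau\sqrt p\;t}{n\varepsilon}.$$
The gradient noise of Wang, Zhu and Zhu is a constant times $\sqrt p\,(\log n)^{1/\beta}\sqrt{\log(1/\delta)}/(n\varepsilon)$. Their factors $\sqrt p$ and $(\log n)^{1/\beta}$ therefore cannot be removed by any protocol, whereas $\sqrt{\log(1/\delta)}$ can.

With $G=\|x\|/\tau$ instead, $\mathcal K$ is a ball and $\Pi=2\tau\sqrt\pi\,\Gamma(\frac{p+1}2)/\Gamma(\frac p2)$.

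**Example 2: Poisson regression.** Take $f=e^{x^\top\theta}-yx^\top\theta$ with $x\in[-1,1]^p$, and $G=y/\tau$. Then $\mathcal K=\tau H^{-1}[-1,1]^p$, and $\Pi$ is $2\tau$ times the sum of the lengths of the columns of $H^{-1}$.

**Example 3: Logistic regression.** Take $x\in\mathbb R^p$, $G=\|x\|/\tau$ and $\theta_0\ne0$. Then $\mathcal K=\tau H^{-1}\{y:\|y\|\le1,\ \langle y,\theta_0\rangle\le0\}$. This body is not symmetric, and the theorems do not require symmetry.

## 6 Discussions

For unbounded gradients under $(\varepsilon,\delta)$-privacy, our bounds leave no room to improve the leading constant, and two rounds suffice to reach it.

The results are asymptotic. Some error terms vanish only logarithmically, so we make no claim about moderate samples. The dimension is fixed, and $m$ is polynomially smaller than $n$. For $r>0$ we have determined the risk of each linear functional, but not the joint quadratic risk.

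## 7 Assumptions

**Assumption 7.1 (Loss).** The set $\Theta$ is compact and convex. Each $f(x,\cdot)$ is convex and three times continuously differentiable. For a measurable $G\ge0$ and a constant $C_0$, the loss and these derivatives are bounded on $\Theta$ by $C_0\{1+G(x)\}^{C_0}$.

**Assumption 7.2 (Base distribution).** For some $\beta>0$, $\mathbb E_{P_0}\exp(G^\beta)<M$. The point $\theta_0$ is interior to $\Theta$, and $H$ and $\Sigma$ are positive definite.

**Assumption 7.3 (Tail shape).** The limit (1.1) exists and is finite for every $v$.

**Assumption 7.4 (Regime).** For some $c>0$, $n^c\le m\le n^{1-c}$. The limits $\rho$ and $r$ in (1.2) exist and are finite, and $0\le\delta\le1/N$.

## Supplementary Materials

### S1 Basic estimates

For fixed $C$, large $s$ and $P\in\mathcal P_N$,
$$\mathbb E_P(1+G)^C\mathbb I(G>s)\le M(1+s)^Ce^{-s^\beta}. \tag{S1}$$
The right side is $o(q)$ at $s=t_1$ and $o(1/N)$ at $s=(\log N)^{2/\beta}$.

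Truncating at the latter level shows that $F_P-F_{P_0}$ and its first two derivatives are $\tilde O(m^{-1/2})$ on $\Theta$. The third derivatives of $F_P$ are uniformly bounded. Hence $F_P$ is uniformly strongly convex near $\theta_0$, and $\theta_P$ is unique and interior. By convexity and compactness, for some $c_1>0$,
$$\theta_P-\theta_0=\tilde O(m^{-1/2}),\qquad\|\nabla F_P(\theta)\|\ge c_1\|\theta-\theta_P\|\quad(\theta\in\Theta). \tag{S2}$$

The functions of $v$ in (1.1) are convex, so they converge uniformly on the unit sphere. It follows that
$$\sup_{G(x)\le t_1}\operatorname{dist}(\varphi(x)/t,\mathcal K)\to0. \tag{S3}$$

### S2 Proofs of the upper bounds

**Proof of Theorem 3.1.** At $\mu_l\pm Cm^{-1/2}$, the average of the arctangents is
$$\mp Cm^{-1/2}\{\mathbb E(1+\xi_l^2)^{-1}+o_p(1)\}+O_p(m^{-1/2}),$$
where the bound on the last term does not depend on $C$. Monotonicity gives $\tilde\mu-\mu=O_p(m^{-1/2})$.

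By Taylor's formula and the law of large numbers, the honest part of the average in (3.1) is
$$\frac1m\sum_{j\notin\mathcal B}\chi(\xi_j)-\langle\mathbb E\nabla\chi(\xi),\tilde\mu-\mu\rangle+o_p(m^{-1/2}).$$
The middle term cancels $\langle c_N,\tilde\mu-\mu\rangle$ up to $o_p(m^{-1/2})$. The Byzantine part is at most $\alpha\sup|\chi|$ in absolute value. ∎

**Proof of Lemma 4.1.** The net can be taken to have $O(n^p)$ points. By (S1), Hoeffding's inequality and a union bound, $\nabla\hat F_j$ and $\nabla^2\hat F_j$ are within $\tilde O(n^{-1/2})$ of $\nabla F_P$ and $\nabla^2F_P$ on the net, with probability $1-O(1/N)$.

Both statistics have sensitivity $\tilde O(1/n)$, and $1/\varepsilon=O(\sqrt n)$. So with probability $1-O(1/N)$, the utility loss of the exponential mechanism and the Laplace noise are also $\tilde O(n^{-1/2})$. By (S2), the first claim holds for all honest reports simultaneously, and hence for the medians.

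Let $\bar H$ be the average of $\nabla^2F_P$ on the segment from $\theta_P$ to $\tilde\theta$. Then
$$\tilde\theta+\mathbb E_P\tilde\varphi-\theta_P=(I-\tilde H^{-1}\bar H)(\tilde\theta-\theta_P)=\tilde O(1/n)=o(N^{-1/2}).\qquad∎$$

**Proof of Theorem 4.1.** *Privacy.* For every broadcast, the two sums in (4.1) have $\ell_1$ sensitivities at most $2\sqrt t$ and $1$. The second round is therefore $(\varepsilon_1+\varepsilon_2,0)$-private. The first round is $(\varepsilon,0)$-private and uses disjoint records.

*Reductions.* We may assume $\rho>0$. Otherwise we run the protocol with a smaller $\varepsilon$ and use continuity of both bounds in $\rho$.

Fix any sequence of distributions and attacks, and condition on a first round satisfying Lemma 4.1. The remaining records are independent of that round. By (S2), $\tilde\varphi-\varphi=\tilde O(m^{-1/2})(1+G)^{C_0}$. So (S3) gives $\varphi_{\rm tail}=t\sum_la_lg_l$ for large $N$, and
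$$\mathbb E_P\tilde\varphi=\frac{\mu_U}{\sqrt{n_1}}+\frac t{\varepsilon_2n_1}\sum_la_l\mu_l+\mathbb E_P\varphi_{\rm ext}.$$

By (S1), $\mathbb E_P\|\varphi_{\rm ext}\|$ and $\mathbb E_P\|\varphi_{\rm ext}\|^2$ are $o(q)$. Thus $\hat e$ has bias $o(N^{-1/2})$ in the unreliable case. In the reliable case it is unbiased with variance $o(1/N)$.

*Law of the messages.* All moments of $\tilde\varphi$ are bounded, and $\operatorname{Cov}(\varphi_{\rm bulk})\to\Sigma$. The noise in $U_j$ has scale $O(t^{-1/4})$. Markov's inequality gives $P(g_l\ne0)=O(t^{-3})$, so the sum in $V_j$ contributes variance $O(n\varepsilon^2t^{-3})=o(1)$. Hence $\xi_j=(U_j-\mu_U,V_j-\mu_l)$ converges in law to a pair of independent $\mathbf N(0,\Sigma)$ and standard Laplace variables.

The third absolute moments of the centered summands in (4.1) add up to $O(n^{-1/2})$. By Lindeberg's method, replacing these summands by normal vectors with the same covariance changes $\mathbb E\chi(\xi_j)$ by $O(n^{-1/2})$ for $\chi\in\mathcal C$. After the replacement the expectation is zero by symmetry. Clipping and rounding add $O(N^{-2})$. Since $m=o(n)$, Theorem 3.1 applies.

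*Part 1.* Choose functions in $\mathcal C$ with expected derivative one that approximate the identity in $L^2$ under each normal marginal, and the sign function under the Laplace law. This is possible because $\mathbb E\chi'(sZ)=\mathbb E\{\chi(sZ)Z\}/s$ and $\mathbb E\chi'(L)=\mathbb E\chi(L)W$.

The Byzantine terms are negligible since $r=0$. Therefore $\sqrt N(\hat\theta-\theta_P)$ has a centered normal limit, and the trace of its covariance can be made arbitrarily close to
$$\operatorname{Tr}(\Sigma)+\rho^2\sum_l\frac{\|a_l\|^2}{\|a_l\|/\Pi'}=\operatorname{Tr}(\Sigma)+\rho^2\Pi'^2.$$
The loss is bounded and continuous, so letting $\Pi'\downarrow\Pi$ proves the claim.

*Part 2.* Let $\kappa'>\kappa$ be $\rho$ times the length of the segment. We must estimate $n_1^{-1/2}\langle c_N,(\mu_U,\mu_1)\rangle$, where $c_N\to(1,\kappa')$. Take an odd minimizer $\psi$ of (4.3) for $\kappa'$; passing to the odd part preserves the constraints and increases neither norm.

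Regard $\psi$ as a function of $(\sigma Z,L)$. Truncation and mollification approximate it in $L^2$ by functions $\chi\in\mathcal C$ with no larger supremum. Adding small multiples of the arctangents of the two coordinates restores $\mathbb E\chi Z=\sigma$ and $\mathbb E\chi W=\kappa'$. These identities say that $\mathbb E\nabla\chi=(1,\kappa')$.

By Theorem 3.1, the normalized error is an asymptotically $\mathbf N(0,\|\chi\|_2^2)$ variable plus a term bounded by $r\sup|\chi|+o_p(1)$. Hence $\limsup\lambda_N\le z\|\chi\|_2+r\sup|\chi|$. Let $\chi\to\psi$ and $\kappa'\downarrow\kappa$. ∎

### S3 A least favourable family

We perturb the bulk and the tail at once. Rare distant atoms are a standard device in private lower bounds (Barber and Duchi, 2014). Splitting a perturbation into a part limited by sampling and a part limited by privacy appears, up to constants, in Canonne et al. (2019).

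Fix a $d\times p$ matrix $\Gamma$, a number $b\ge0$, and vectors $v_1,\dots,v_K\in\mathbb R^d$ with
$$\sum_kv_k=0,\qquad\sum_k|\langle u,v_k\rangle|\le2b\|u\|\quad\text{for all }u. \tag{S4}$$
When $\rho=0$ we always take $b=0$, and when $b=0$ we take $K=0$. So $\varepsilon\sim t/(\rho\sqrt n)\to0$ whenever atoms are present.

Choose points $x_k$, depending on $N$, with $G(x_k)^\beta\le t^\beta-\log\log N$. Let $\varphi^\circ$ be $\varphi\,\mathbb I(G\le t)$ centered under $P_0$. For $\vartheta$ in a fixed cube of $\mathbb R^d$, define
$$P_\vartheta=\Big(1-Kq+\frac{\langle\vartheta,\Gamma\varphi^\circ\rangle}{\sqrt N}\Big)P_0+\sum_kq_k\delta_{x_k},\qquad q_k=q+\frac{\langle\vartheta,v_k\rangle}{n\varepsilon\sqrt m}.$$
All estimates below are uniform in $\vartheta$.

Since $N^{-1/2}\le q\le1/m$, we have $q_k\sim q$. Also $\varphi^\circ=O(t)$ by (S3). So $P_\vartheta$ is a probability measure within distance $O(1/m)$ of $P_0$. The atoms add $O(1/\log N)$ to the exponential moment. Thus $P_\vartheta\in\mathcal P_N$ for large $N$.

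Differentiating $\nabla F_{P_\vartheta}(\theta_{P_\vartheta})=0$ and using (S2) gives
$$\sqrt N\,\frac{\partial\theta_{P_\vartheta}}{\partial\vartheta}=\Sigma\Gamma^\top+\frac\rho t\sum_k\varphi(x_k)v_k^\top+o(1). \tag{S5}$$

Attach to each record a latent label in $\{0,\dots,K\}$ naming its mixture component. The score of one machine's labelled sample $\mathbf X$ is $m^{-1/2}(A+B)$, where
$$A=\frac1{\sqrt n}\sum_{i:\,\text{label }0}\frac{\Gamma\varphi^\circ(X_i)}{1-Kq+N^{-1/2}\langle\vartheta,\Gamma\varphi^\circ(X_i)\rangle},\qquad B=\frac1{n\varepsilon}\sum_{k\ge1}\ \sum_{i:\,\text{label }k}\frac{v_k}{q_k}.$$
Each is a sum of $n$ centered i.i.d. terms. The first converges in law to $\mathbf N(0,\Gamma\Sigma\Gamma^\top)$. Since $nq\ge1$,
$$\mathbb E\|A\|^4=O(1),\qquad\mathbb E\|B\|^4=O(t^{-4}q^{-2}). \tag{S6}$$

In the reliable case $q=1/m$. The Fisher information in the processor's own sample therefore has trace
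$$m^{-1}\mathbb E\|A+B\|^2=O(m^{-1}+t^{-2})=o(1). \tag{S7}$$

**Lemma S.1.** Let $Y$ be an $(\varepsilon,\delta)$-private randomized function of one node's records. Let $T=T(Y)$ and $\bar T=\bar T(\mathbf X)$ be vectors of norm at most $D$. Then
$$|\mathbb E\langle T,B\rangle|\le b_N\,\mathbb E\|T-\bar T\|+o(DN^{-1/2}),$$
where $b_N\to b$, and both $b_N$ and the remainder are uniform in $Y,T,\bar T$.

*Proof.* Assume $b>0$. Fix $\mathbf X$ and $i$. Let $Q_0$ be the density of $Y$ given $\mathbf X$. Let $Q_k$ be its density after record $i$ is replaced by $x_k$, with a common dominating measure. Since $\sum_kv_k=0$ and each $Q_k$ integrates to one,
$$\mathbb E\langle T,B\rangle=\frac1{n\varepsilon}\sum_i\mathbb E\int\sum_k\langle v_k,T(y)-\bar T\rangle Q_k(y)\,dy.$$

Subtract the midpoint of $\max_{k\ge1}Q_k$ and $\min_{k\ge1}Q_k$ from each $Q_k$. By (S4), the integrand is unchanged and has absolute value at most $b\|T(y)-\bar T\|(\max Q_k-\min Q_k)$. For $e^\varepsilon\le2$,
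$$\max Q_k-\min Q_k\le e^\varepsilon(e^\varepsilon-1)Q_0+\sum_{k,l=0}^K(Q_k-e^\varepsilon Q_l)_+.$$
Each positive part integrates to at most $\delta\le1/N$. The claim follows with $b_N=be^\varepsilon(e^\varepsilon-1)/\varepsilon$, because $1/(N\varepsilon)=o(N^{-1/2})$. ∎

This lemma is the only place where the lower bounds use privacy. Each pair of data sets in its proof is a random adjacent pair conditioned on an event of probability at least $q^2/4\ge1/(4N)$. Under the relaxation in Remark 4.1, each positive part therefore has expected integral at most $5/N$. By convexity this also holds for randomized strategies. This proves the remark.

### S4 Proof of Theorem 4.2

The next lemma is a translation-invariant form of Pietsch's (1967) domination theorem.

**Lemma S.2.** Let $\Pi^*$ be the supremum of $\sum_kh(v_k)$ over finite families in $\mathbb R^p$ satisfying (S4) with $b=1$. Then $\Pi^*\ge\Pi$.

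*Proof.* Assume $\Pi^*<\infty$. For every family with $\sum_kv_k=0$, the function
$$u\mapsto\frac{\Pi^*}2\sum_k|\langle u,v_k\rangle|-\sum_kh(v_k)$$
has a nonnegative maximum on the unit sphere. These functions form a convex cone. Separating it from the open cone of negative continuous functions gives a probability measure $\nu$ under which they all have nonnegative integral.

Put $D(v)=\frac{\Pi^*}2\int|\langle u,v\rangle|\,d\nu-h(v)$. Then $\sum_kD(v_k)\ge0$ for every zero-sum family. The function $v\mapsto\inf\{\sum_kD(v_k):\sum_kv_k=v\}$ is sublinear and lies between $-D(-v)$ and $D(v)$. It therefore dominates a linear function $-\langle y_0,v\rangle$, and
$$h(v)\le\langle y_0,v\rangle+\frac{\Pi^*}2\int|\langle u,v\rangle|\,d\nu(u).$$
For finitely supported $\nu$, the right side is the support function of a sum of segments of total length $\Pi^*$. In general, discretize $\nu$ and absorb the error by adding $p$ arbitrarily short coordinate segments. ∎

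Fix $0\le\Pi'<\Pi$, or $\Pi'=0$ if $\Pi=0$. Take $d=p$, $\Gamma=I$ and $b=\rho\Pi'$. By Lemma S.2 and scaling, choose a family satisfying (S4) with $\sum_kh(v_k)=b\Pi'$. Choose $x_k$ with $\langle v_k,\varphi(x_k)\rangle/t\to h(v_k)$. The trace of (S5) then tends to
$$\mathcal I=\operatorname{Tr}(\Sigma)+b^2.$$

We now bound the Fisher information of the transcript, an approach used for federated rates by Cai, Chakraborty and Vuursteen (2024). Let $Y$ consist of all messages and the processor's labelled records and coins. The probability of a transcript factors over nodes, so their samples are conditionally independent given $Y$. The conditional expectations of the machines' scores given $Y$ are therefore orthogonal, and their sum is the score of $Y$.

Fix one node. The rest of the system acts as a randomized querying strategy, so $Y$ is private for this node. Put
$$T_0=\mathbb E(A+B\mid Y),\qquad T=T_0\,\mathbb I(\|T_0\|\le\sqrt N),\qquad\bar T=\mathbb E(T\mid\mathbf X).$$
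By (S6), $\mathbb E\|T_0\|^2-\mathbb E\|T\|^2\le\mathbb E\|A+B\|^4/N=o(1)$. Lemma S.1 gives
$$\begin{aligned}\mathbb E\|T\|^2&=\mathbb E\langle\bar T,A\rangle+\mathbb E\langle T,B\rangle\\&\le(\mathbb E\|\bar T\|^2\,\mathbb E\|A\|^2)^{1/2}+b_N(\mathbb E\|T-\bar T\|^2)^{1/2}+o(1)\\&\le(\mathbb E\|A\|^2+b_N^2)^{1/2}(\mathbb E\|T\|^2)^{1/2}+o(1).\end{aligned}$$
The last step uses Cauchy–Schwarz and $\mathbb E\|T\|^2=\mathbb E\|\bar T\|^2+\mathbb E\|T-\bar T\|^2$. Hence $\mathbb E\|T_0\|^2\le\mathcal I+o(1)$. Summing over nodes and using (S7), the Fisher information $I_Y(\vartheta)$ has trace at most $\mathcal I+o(1)$.

The van Trees inequality (Gill and Levit, 1995) states that, for a smooth prior density $\pi$ vanishing on the boundary of the cube and a smooth target $g$,
$$\int\mathbb E_\vartheta\|\hat g-g(\vartheta)\|^2\,d\pi\ge\frac{\{\int\operatorname{Tr}(\partial g/\partial\vartheta)\,d\pi\}^2}{\int\operatorname{Tr}I_Y\,d\pi+\int\|\nabla\log\pi\|^2\,d\pi}.$$
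It applies because the likelihood is polynomial in $\vartheta$ with fixed support. Take $g=\sqrt N\theta_{P_\vartheta}$ and a fixed prior of finite information rescaled to $[-R,R]^p$. The right side is at least $\mathcal I^2/\{\mathcal I+O(R^{-2})\}-o(1)$.

By (S5), the range of $g$ has diameter bounded in terms of $R$. Project $\sqrt N\hat\theta$ onto the convex hull of that range. If $\Lambda$ exceeds the squared diameter, the squared error of the projection is at most the truncated loss of $\hat\theta$. Letting $\Lambda\to\infty$, then $R\to\infty$, then $\Pi'\uparrow\Pi$ completes the proof. ∎

### S5 Proof of Theorem 4.3

A Byzantine node must answer before it knows the later queries. To handle this we reduce each interactive node to a single observation. The reduction is due to Vadhan and Zhang (2023); we include its short proof.

For a pair of finite measures, write $\mathcal H_\omega(Q_+,Q_-)=\int(dQ_+-\omega\,dQ_-)_+$. Blackwell's (1953) theorem for two hypotheses says the following. If two pairs have the same respective total masses, and the first has $\mathcal H_\omega$ at least as large for all $\omega\ge0$, then one Markov kernel maps the first pair to the second.

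**Lemma S.3.** Suppose that, for every deterministic querying strategy, a node's transcript laws $R_\pm$ under two hypotheses satisfy $\mathcal H_\omega(R_+,R_-)\le\mathcal H_\omega(Q_+,Q_-)$ for all $\omega\ge0$. Then one interactive algorithm, given a single draw from $Q_\pm$, behaves exactly like the node under hypothesis $\pm$.

*Proof.* For a history $y$, let $p_\pm(y)$ be the product of the conditional probabilities of its answers. Put $V_y(\omega)=\{p_+(y)-\omega p_-(y)\}_+$ at terminal histories. At other histories, let $V_y$ be the maximum over the next query of the sum of $V$ over the possible answers.

Each $V_y$ is convex, nonincreasing and piecewise linear. It satisfies $V_y(0)=p_+(y)$ and $V_y(\omega)\ge\{p_+(y)-\omega p_-(y)\}_+$. It is therefore $\mathcal H_\omega$ of a finitely supported pair with masses $p_\pm(y)$.

At the empty history, $V$ is the maximum of $\mathcal H_\omega(R_+,R_-)$ over strategies. So Blackwell's theorem gives a kernel from $Q_\pm$ to the pair at the empty history. For each history and query, it also gives a kernel from the current pair to the disjoint union of the pairs at the answers. The algorithm applies these kernels in turn. ∎

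**Step 1: two hypotheses.** Fix $\lambda<\lambda^*$. Shrinking a maximizer in (4.4), choose $a,b\ge0$ with $a\sigma+b\kappa>\lambda$ and
$$aZ+bW=S_1+S_2,\qquad\|S_1\|_2<z,\qquad\|S_2\|_1=r',$$
where $r'<r$ or $r'=r=0$. If $\kappa=0$, conditioning on $Z$ lets us take $b=0$. Passing to odd parts makes the laws of $S_1$ and $S_2$ symmetric.

Use the family of Section S3 with $d=1$, $\vartheta\in[-1,1]$, $\Gamma=av^\top/\sigma$ and $v_1=-v_2=b$. Choose $x_1,x_2$ with $\langle v,\varphi(x_1)\rangle/t\to h(v)$ and $-\langle v,\varphi(x_2)\rangle/t\to h(-v)$. By (S5), for large $N$,
$$\sqrt N\langle v,\theta_{P_1}-\theta_{P_{-1}}\rangle>2\lambda. \tag{S8}$$

**Step 2: a differential inequality.** Fix a node, a strategy and a transcript event $E$. Put $u(\vartheta)=\mathbb P_\vartheta(E)$ and $w=\mathbb P(E\mid\mathbf X)$. Lemma S.1 with $T=\mathbb I_E$ and $\bar T=\mathbb I(w>1/2)$ gives
$$\pm\sqrt m\,u'\le\mathbb E\{\pm wA+b_N\min(w,1-w)\}+o(m^{-1/2}).$$

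For real $x$ and $w\in[0,1]$, we have $wx+b_N\min(w,1-w)\le\mathbb E(x+b_NW)_+$. Indeed, the left side is piecewise linear in $w$, and the inequality holds at $w=0,\frac12,1$. Therefore, for $s\ge0$,
$$\pm\sqrt m\,u'\le su+D_N(s)+o(m^{-1/2}),\qquad D_N(s)=\sup_{\vartheta,\pm}\mathbb E(\pm A+b_NW-s)_+,$$
with $W$ independent of $A$.

Put $\omega=e^{2s/\sqrt m}$. Since $\tanh x\le x$, we have $\omega-1\le(1+\omega)s/\sqrt m$. Integrating over $[-1,1]$ yields
$$u(\pm1)-\omega u(\mp1)\le\frac{1+\omega}{\sqrt m}\{D_N(s)+o(m^{-1/2})\}. \tag{S9}$$

**Step 3: a bounded majorant.** By weak convergence and (S6), $D_N(s)\to\mathbb E(aZ+bW-s)_+$ uniformly in $s$, and $D_N(s)\le C(1+s)^{-3}$. Combining the two bounds gives
$$D_N(s)\le\mathbb E(S_1-s)_++r'/2+o(1)(1+s)^{-2}.$$

Let $V$ have the sign of $S_1$, with a fair sign when $S_1=0$. Let $|V|$ be independent of $S_1$ and of that sign, with $\mathbb P(|V|>s)=(1+s)^{-3}$. Put $S^\circ=S_1+\eta V$, where $\eta\in(0,1)$ is small enough that $z':=\|S^\circ\|_2<z$. As the two summands have the same sign,
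$$\mathbb E(S^\circ-s)_+\ge\mathbb E(S_1-s)_++\mathbb E(\eta V-s)_+\ge\mathbb E(S_1-s)_++\tfrac14\eta^3(1+s)^{-2}.$$

Since $S^\circ\in L^2$, there is a sequence $s_0\to\infty$ with $s_0=o(\sqrt m)$ and $\mathbb E(S^\circ-s_0)_+=o(m^{-1/2})$. Let $S$ be $S^\circ$ clipped to $[-s_0,s_0]$, and let $\mathcal L$ be its law, which is symmetric. For large $N$, the braces in (S9) are at most
$$\mathbb E(S-s)_++e_N,\qquad 0\le e_N=r'/2+o(m^{-1/2}).$$

**Step 4: a dominating experiment.** Put $\omega_0=e^{2s_0/\sqrt m}\to1$ and
$$\pi_N=(1+\omega_0)e_N/\sqrt m=\{1+o(1)\}r'/\sqrt m+o(1/m).$$
With two extra symbols $*_+$ and $*_-$, define the probability measures
$$Q_\pm=(1-\pi_N\pm y/\sqrt m)\,\mathcal L(dy)+\pi_N\delta_{*_\pm}.$$
For $\omega\ge1$,
$$\mathcal H_\omega(Q_\pm,Q_\mp)\ge\pi_N+\frac{1+\omega}{\sqrt m}\,\mathbb E(S-s)_+.$$
This bounds the left side of (S9) when $1\le\omega\le\omega_0$. For $\omega>\omega_0$, that left side is at most its value at $\omega_0$, which is at most $\pi_N$. The case $\omega<1$ follows by taking complements and exchanging the hypotheses.

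By Lemma S.3, every honest node under $P_{\pm1}$ can be replaced by a simulator fed one draw from $Q_\pm$.

**Step 5: the attack.** Make each node Byzantine independently with probability $\pi_N/(1+\pi_N)$. Under $P_{\pm1}$, a Byzantine node runs its simulator on the wrong symbol $*_\mp$.

The expected number of Byzantine nodes is $\{1+o(1)\}r'\sqrt m+o(1)$. Their number therefore exceeds $\alpha m$ with probability $o(1)$, and in that event the attack is abandoned. Up to this $o(1)$ error, the $m$ simulator inputs are i.i.d. with law
$$\frac{(1-\pi_N\pm y/\sqrt m)\,\mathcal L(dy)+\pi_N(\delta_{*_+}+\delta_{*_-})}{1+\pi_N}.$$

The extra symbols now carry no information. A real input $y$ has log-likelihood ratio $2\operatorname{artanh}[y/\{(1-\pi_N)\sqrt m\}]$, which is uniformly small. By the central limit theorem, the total log-likelihood ratio converges to $\mathbf N(\pm2z'^2,4z'^2)$. By (S7), the two laws of the processor's own sample are at total variation distance $o(1)$.

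Hence the two error probabilities of any test sum to at least $2\Phi(-z')-o(1)$, which exceeds $2\gamma$ for large $N$. Apply this to the test comparing $\hat\theta_v$ with the midpoint of the two target values. By (S8), one of the one-sided error probabilities at distance $\lambda/\sqrt N$ exceeds $\gamma$. All estimates were uniform over protocols, so $\lambda_N\ge\lambda$ for large $N$. ∎
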